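# An Elementary Proof of the $L^q$ Approximation Bound for the Barron Spectrum Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Meng and Ming on the $L^q$ approximation of functions in the Barron spectrum space by two-layer neural networks. The high frequencies are discarded, and each sampled Fourier mode is replaced by one random neuron. One elementary computation then covers every $1\le q<\infty$, with no cube slicing, multiscale expansion, symmetrization, or inequality of Khintchine or Marcinkiewicz–Zygmund type. The argument also improves the dependence on the dimension and weakens the assumptions on the activation function and on the target.

**AMS subject classifications:** 41A25, 41A46, 42B10, 68T07

**Key words:** Barron spectrum space, Fourier transform, neural network, random sampling.

## 1 Introduction

Fourier moments have been used to describe target functions for neural networks since the work of Barron [2]. He showed that $n$ sigmoidal neurons achieve an $L^2$ error of order $n^{-1/2}$, in any dimension, when $|\widehat f|$ has a finite first moment. Siegel and Xu extended this to polynomially decaying activation functions in [12]. For Heaviside and ReLU$^k$ networks they later lowered the order of the moment to $1/2$, with a constant that depends on the dimension [13].

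Meng and Ming [10] introduced the Barron spectrum space $\mathcal B_{s,p}(\mathbb R^d)$. Their main approximation result [10, Theorem 6.1] is an $L^q$ error bound for decaying activation functions. It requires a moment of order $1-1/q$ and is explicit in both $q$ and $d$. Its proof rests on Ball's cube slicing theorem [1], the Marcinkiewicz–Zygmund inequality with control of its constant, and an interpolation inequality. For sigmoidal networks, dimension-free bounds were subsequently obtained by Liao and Ming [7] in $L^2$ and by Liao, Ming and Yu [8] in $L^q$.

We prove both assertions of [10, Theorem 6.1] by means of two observations. First, the second moment of a random neuron can be computed by integrating over the bias with the input $x$ held fixed. This is a one-dimensional integral, so sections of the cube never appear. Second, after the frequencies above $n/q$ are discarded, the suitably scaled random neuron $Y$ satisfies
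$$|Y(x)|\le 1,\qquad \mathbb E\,Y(x)^2\le q/n .$$
For such variables, the inequality $e^y\le 1+y+y^2$ on $[-1,1]$ gives the required $q$-th moment bound, including its dependence on $q$. Beyond basic integration theory, we use only Fourier inversion and the Hausdorff–Young inequality. No result of [10] is used.

Section 2 recalls the space and bounds a Fourier moment by its norm. Section 3 states the approximation theorem, compares it with earlier work, and proves it.

Throughout, target and activation functions are real-valued and measurable, and
$$\widehat f(\xi)=\int_{\mathbb R^d}f(x)e^{-2\pi i x\cdot\xi}\,\mathrm dx,$$
with the usual extension beyond $L^1$. We write $\|\xi\|_1=\sum_j|\xi_j|$. The exponent conjugate to $p$ is $p'$, and a set $E$ has volume $|E|$ and characteristic function $\chi_E$.

## 2 Barron spectrum space and a moment bound

**Definition 2.1** ([10])**.** For $1\le p\le2$ and $s\in\mathbb R$, a function $f\in L^p(\mathbb R^d)$ belongs to $\mathcal B_{s,p}(\mathbb R^d)$ if
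$$\|f\|_{\mathcal B_{s,p}(\mathbb R^d)}:=\|f\|_{L^p(\mathbb R^d)}+\|f\|_{v_s}<\infty,\qquad \|f\|_{v_s}:=\int_{\mathbb R^d}\|\xi\|_1^s|\widehat f(\xi)|\,\mathrm d\xi .$$

We shall measure the approximation error by the moment
$$Q_r(f):=\int_{\mathbb R^d}\lambda(\xi)^r|\widehat f(\xi)|\,\mathrm d\xi,\qquad \lambda(\xi):=1+\|\xi\|_1 .$$

**Lemma 2.1.** *Let $1\le p\le2$, $0\le r\le1/2$ and $s\ge r$. There is a constant $C_s$, depending only on $s$, such that every $f\in\mathcal B_{s,p}(\mathbb R^d)$ satisfies*
$$Q_r(f)\le C_s\,d^{\,r-s}\|f\|_{\mathcal B_{s,p}(\mathbb R^d)}.\tag{2.1}$$

*Proof.* The set $E=\{\|\xi\|_1\le d/24\}$ has volume $(d/12)^d/d!\le(e/12)^d\le4^{-d}$, and $\lambda\le2d$ on $E$. Hölder's inequality and the Hausdorff–Young inequality $\|\widehat f\|_{L^{p'}}\le\|f\|_{L^p}$ give
$$\int_E\lambda^r|\widehat f|\,\mathrm d\xi\le(2d)^r|E|^{1/p}\|f\|_{L^p}\le\sqrt2\,d^{\,r}2^{-d}\|f\|_{L^p}.$$
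Outside $E$ we have $\lambda\le25\|\xi\|_1$, so $\lambda^r\le5(d/24)^{r-s}\|\xi\|_1^s$ and
$$\int_{\mathbb R^d\setminus E}\lambda^r|\widehat f|\,\mathrm d\xi\le5\cdot24^s\,d^{\,r-s}\|f\|_{v_s}.$$
Since $\sup_{d\ge1}d^s2^{-d}<\infty$, adding the two bounds proves (2.1). □

In particular, if $f\in\mathcal B_{s,p}(\mathbb R^d)$ with $s\ge0$, then $\widehat f$ is integrable. Write $\widehat f=|\widehat f|e^{i\theta}$ with $\theta$ real and measurable. Since $f$ is real, Fourier inversion reads
$$f(x)=\int_{\mathbb R^d}|\widehat f(\xi)|\cos\big(2\pi\xi\cdot x+\theta(\xi)\big)\,\mathrm d\xi\qquad\text{for a.e. }x.\tag{2.2}$$

## 3 Neural network approximation

Let $D=(-1/2,1/2)^d$, $\gamma(q)=\min(1-1/q,1/2)$, and
$$\mathcal M_n(\sigma)=\Big\{\sum_{i=1}^nc_i\,\sigma(a_i\cdot x+b_i)\ \Big|\ a_i\in\mathbb R^d,\ b_i,c_i\in\mathbb R\Big\},\qquad n\ge1.$$
We assume that $\sigma$ is not zero almost everywhere and that, for some $A>0$ and $\alpha>1$,
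$$|\sigma(t)|\le A(1+|t|)^{-\alpha},\qquad t\in\mathbb R.\tag{3.1}$$
Then $\widehat\sigma$ is continuous and not identically zero, so we may fix $x_0\ne0$ with $\widehat\sigma(x_0)\ne0$.

The following is [10, Theorem 6.1], which is stated there under the stronger condition $\alpha>q/(q-1)$.

**Theorem 3.1.** *Let $1\le q<\infty$, $1\le p\le2$ and $f\in\mathcal B_{1-1/q,p}(\mathbb R^d)$. For every $n$ there is $f_n\in\mathcal M_n(\sigma)$ with*
$$\|f-f_n\|_{L^q(D)}\le C\sqrt q\,d^{1/(2q)}n^{-\gamma(q)}\big(\|f\|_{v_{1-1/q}}+\|f\|_{v_{-1/q}}\big),\tag{3.2}$$
*where $C$ depends only on $\sigma,x_0,A,\alpha$. If $f\in\mathcal B_{s,p}(\mathbb R^d)$ with $s\ge1-1/q$, then also*
$$\|f-f_n\|_{L^q(D)}\le C'\sqrt q\,d^{\,1-1/(2q)-s}n^{-\gamma(q)}\|f\|_{\mathcal B_{s,p}(\mathbb R^d)},\tag{3.3}$$
*where $C'$ depends only on $\sigma,x_0,A,\alpha$ and $s$.*

We obtain it from a sharper estimate.

**Theorem 3.2.** *Let $0\le r\le1/2$, and let $f$ be given by (2.2) with $Q_r(f)<\infty$. For every $1\le q<\infty$ and every $n$ there is $f_n\in\mathcal M_n(\sigma)$ with*
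$$\|f-f_n\|_{L^q(D)}\le C\,(q/n)^r\,Q_r(f),\tag{3.4}$$
*where $C$ depends only on $\sigma,x_0,A,\alpha$.*

The choice $r=\gamma(q)$ gives (3.2) without the factor $d^{1/(2q)}$, and (3.3) with the smaller power $d^{\gamma(q)-s}$. The choice $r=1/2$ shows that a moment of order $1/2$ suffices for the rate $n^{-1/2}$ for every finite $q$.

The closest result to (3.4) is due to Liao, Ming and Yu [8, Theorem 2.4]. They prove the bound $C\sqrt q\,n^{-r}Q_r(f)$ for sigmoidal networks when $q\ge2$ and $0<r\le1/2$. Their proof expands each cosine in a dyadic series of step functions and samples whole blocks of neurons. It then applies symmetrization and Khintchine's inequality, and separately controls the random width of the network. That theorem does not apply directly under (3.1), since no finite combination of shifts and dilates of a decaying function is sigmoidal. Conversely, Corollary 3.1 below recovers it from (3.4), up to the value of the absolute constant.

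**Remark 3.1.** The conditions that $f$ is real and $\sigma$ is nonzero are implicit in [10]. So is the dependence of $C'$ on $s$, which enters there through the interpolation inequality and cannot be removed. To see this, take $d=2$, $n=1$, $\sigma=\chi_{[0,1)}$, and a nonzero real Schwartz function $f$ with $\widehat f$ supported in $\{\|\xi\|_1\le1\}$. If $C'$ were independent of $s$, letting $s\to\infty$ would make $f|_D$ an $L^q$ limit of multiples of characteristic functions. Such a limit takes at most two values, whereas $f$ is analytic and nonconstant.

Several ingredients of our proof are known. Sampling an integral representation goes back to Maurey [11], and its Fourier form to Jones [6] and Barron [2]. The identity (3.5) below, and the domination of a neuron by an integrable function of its bias, are taken from Siegel and Xu [12]; see also [5]. That localized neurons lower the required smoothness was exploited in [10, 13], by integration in $x$. Frequency truncation is a standard device, used for instance in [9], and the exponential moment computation is Bernstein's classical one [3, Chapter 2]. What we believe to be new is the combination of a second moment taken in the bias with the cutoff at $n/q$.

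We begin by normalizing $\sigma$. The function $c\,\sigma((t+\tau)/x_0)$, with $c>0$ and $\tau\in\mathbb R$, generates the same networks as $\sigma$ and satisfies (3.1) with another $A$. Its Fourier transform at $1$ is $c|x_0|e^{2\pi i\tau}\widehat\sigma(x_0)$. We may therefore assume $\widehat\sigma(1)=1$, so that $\int_{\mathbb R}\sigma(t+b)e^{-2\pi ib}\,\mathrm db=e^{2\pi it}$. Multiplying by $e^{i\theta}$ and taking real parts gives
$$\int_{\mathbb R}\sigma(t+b)\cos(\theta-2\pi b)\,\mathrm db=\cos(2\pi t+\theta),\qquad t,\theta\in\mathbb R.\tag{3.5}$$
Define a probability density $\rho$ and a constant $B$ by
$$\rho(u)=\frac{\alpha-1}2(1+|u|)^{-\alpha},\qquad B=\frac{2^{\alpha+1}A}{\alpha-1}.$$

The next lemma represents a cosine by one random neuron. It replaces the blocks of neurons used in [4, 8].

**Lemma 3.1.** *Let $\lambda\ge1$ and $\theta\in\mathbb R$, and let $u$ be a random variable with density $\rho$. Put*
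$$G_{\lambda,\theta}(t)=\frac{\cos(\theta-2\pi\lambda u)}{B\rho(u)}\,\sigma(t+\lambda u).$$
*Then, for $|t|\le\lambda$,*
$$|G_{\lambda,\theta}(t)|\le1,\qquad\mathbb E\,G_{\lambda,\theta}(t)^2\le\frac1\lambda,\qquad\mathbb E\,G_{\lambda,\theta}(t)=\frac{\cos(2\pi t+\theta)}{B\lambda}.$$

*Proof.* Since $|u|\le1+|t+\lambda u|$, we have $1+|u|\le2(1+|t+\lambda u|)$. Hence (3.1) gives $|\sigma(t+\lambda u)|\le B\rho(u)$, which is the first claim. It follows that
$$\mathbb E\,G_{\lambda,\theta}(t)^2\le\mathbb E|G_{\lambda,\theta}(t)|\le\frac1B\int_{\mathbb R}|\sigma(t+\lambda u)|\,\mathrm du=\frac{\|\sigma\|_{L^1}}{B\lambda}\le\frac1\lambda .$$
The last claim is (3.5) with $b=\lambda u$. □

*Proof of Theorem 3.2.* Put $N=n/q$ and $Q=Q_r(f)$. We may assume $Q>0$. Let $g$ be the integral in (2.2) restricted to $\{\lambda(\xi)\le N\}$. Then, almost everywhere,
$$|f-g|\le\int_{\lambda>N}|\widehat f|\,\mathrm d\xi\le QN^{-r}.\tag{3.6}$$

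Draw $\xi$ with density $\lambda^r|\widehat f|/Q$ and, independently, $u$ with density $\rho$. With $\lambda=\lambda(\xi)$ and $\theta=\theta(\xi)$, define
$$Y(x)=\chi_{\{\lambda\le N\}}\,(\lambda/N)^{1-r}\,G_{\lambda,\theta}(\xi\cdot x).$$
This is a random element of $\mathcal M_1(\sigma)$. For $x\in D$ we have $|\xi\cdot x|\le\lambda$, so Lemma 3.1 applies for each fixed $\xi$. Also $(\lambda/N)^{2-2r}\le\lambda/N$ when $\lambda\le N$, because $r\le1/2$. Integrating first in $u$ and then in $\xi$, we find
$$|Y(x)|\le1,\qquad\mathbb E\,Y(x)^2\le\frac1N,\qquad\mathbb E\,Y(x)=\frac{g(x)}{BQN^{1-r}}.\tag{3.7}$$

Take independent copies $Y_1,\dots,Y_n$ of $Y$, and set
$$f_n=\frac{BQN^{1-r}}n\sum_{i=1}^nY_i\in\mathcal M_n(\sigma),\qquad S=\sum_{i=1}^n(Y_i-\mathbb EY_i).$$
Since $n=qN$, the last identity in (3.7) gives
$$f_n-g=BQN^{-r}\,S/q\qquad\text{on }D.\tag{3.8}$$

Fix $x\in D$. As $e^y\le1+y+y^2$ for $|y|\le1$, the two bounds in (3.7) yield
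$$\mathbb E\,e^{\pm Y(x)}\le1\pm\mathbb EY(x)+1/N\le e^{\pm\mathbb EY(x)+1/N}.$$
By independence, $\mathbb E\,e^{\pm S(x)}\le e^{n/N}=e^q$. The inequality $y\le e^{y-1}$ with $y=|S(x)|/q$ now shows that
$$\mathbb E\,|S(x)/q|^q\le e^{-q}\,\mathbb E\,e^{|S(x)|}\le e^{-q}\,\mathbb E\big(e^{S(x)}+e^{-S(x)}\big)\le2 .$$
Integrating over $D$, which has volume one, we get $\mathbb E\|S/q\|_{L^q(D)}^q\le2$. Some realization therefore has $\|S/q\|_{L^q(D)}\le2$. For this realization, (3.6) and (3.8) give
$$\|f-f_n\|_{L^q(D)}\le(1+2B)\,QN^{-r},$$
which is (3.4). □

*Proof of Theorem 3.1.* Let $r=\gamma(q)$, so that $r\le1/2$ and $r\le1-1/q$. By Lemma 2.1, $Q_r(f)$ is finite and (2.2) holds. Theorem 3.2 provides $f_n\in\mathcal M_n(\sigma)$ with
$$\|f-f_n\|_{L^q(D)}\le C\sqrt q\,n^{-\gamma(q)}Q_r(f).$$
For $\xi\ne0$ we have $\lambda^r\le\lambda^{1-1/q}\le(1+\|\xi\|_1)\|\xi\|_1^{-1/q}$. Hence $Q_r(f)\le\|f\|_{v_{1-1/q}}+\|f\|_{v_{-1/q}}$, which proves (3.2). Bounding $Q_r(f)$ by (2.1) instead, and using $d^{\,r-s}\le d^{\,1-1/(2q)-s}$, proves (3.3) with $C'=CC_s$. □

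Sigmoidal activation functions are reached by the usual rescaling argument [2].

**Corollary 3.1.** *Let $\varphi$ be bounded, with limits $0$ at $-\infty$ and $1$ at $+\infty$. For $f,r,q$ as in Theorem 3.2,*
$$\inf_{h\in\mathcal M_{2n}(\varphi)}\|f-h\|_{L^q(D)}\le C(q/n)^rQ_r(f),$$
*where $C$ is an absolute constant.*

*Proof.* Apply Theorem 3.2 with $\sigma=\chi_{[0,1)}$. The inner weights of $f_n$ may be taken nonzero, since $\xi\ne0$ almost surely. As $k\to\infty$, the functions $\varphi(kt)-\varphi(k(t-1))$ converge boundedly to $\sigma(t)$ for $t\ne0,1$. By dominated convergence, $f_n$ is an $L^q(D)$ limit of elements of $\mathcal M_{2n}(\varphi)$. □

## 4 Conclusion

The $L^q$ bound of Meng and Ming follows from a frequency cutoff at $n/q$, one random neuron per sample, and an elementary exponential moment estimate. The argument treats $q\le2$ and $q\ge2$ together and gives the stronger bound $C(q/n)^rQ_r(f)$ for all $0\le r\le1/2$. The only properties of the cube it uses are $|D|=1$ and $|\xi\cdot x|\le1+\|\xi\|_1$ for $x\in D$, which explains why the constant does not depend on the dimension.
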